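# First-order stochastic dominance over the riskless asset with an uncertain exit-time in a regime-switching market

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a certain exit-time and a deterministic interest rate, a strategy that stochastically dominates the riskless asset is an arbitrage. We show that this can fail in continuous time when strategies are compared by their undiscounted wealth at an independent random exit-time. Suppose that the interest rate is a positive constant and the exit-time has a nonincreasing density. Then keeping the principal in the bank and buying a stock with the interest strictly dominates the riskless asset in the first order, provided that the stock is a geometric Brownian motion whose excess return is at least its variance rate. In a regime-switching market with positive interest rates, Sharpe ratios and transition intensities, we settle the question for every bounded exit-time whose law consists of finitely many atoms and a piecewise Lipschitz density: the riskless asset is undominated exactly when its payoff takes finitely many values. For unbounded exit-times in the Black–Scholes market we find the critical tail exponent. We also show that absolute continuity of the exit-time alone does not imply dominance.

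**Mathematics Subject Classification.** 91G10, 60E15, 60G44.

**Keywords.** Uncertain exit-time, regime-switching, stochastic dominance, riskless asset, growth-optimal portfolio.

## Introduction

The mean-variance model of Markowitz [14] was solved over several periods by Li and Ng [12], and in a continuous-time regime-switching market by Zhou and Yin [22]. In these models the investor knows when the investment will end. Uncertain exit-times go back to Yaari [20] and Merton [16]. They were studied for expected utility by Blanchet-Scalliet *et al.* [4] and Dehm *et al.* [7], and for the mean-variance criterion by Martellini and Urošević [15]. Wu and Li [19] and Keykhaei [10] combined them with regime-switching.

After deriving the efficient frontier, Keykhaei [10] points out that the riskless asset has a random payoff in such a market, for two reasons: the future regimes are unknown, and so is the holding period. This raises a question that two moments cannot answer. Is holding only the riskless asset still a defensible choice for a sufficiently cautious investor? Or is there another strategy that reaches every wealth level with at least the same probability?

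With a certain exit-time and a deterministic rate, such a strategy would either coincide with the riskless one or be an arbitrage. Stocks can then dominate bonds only in weaker senses, such as that of Leshno and Levy [11]. Dominance at a fixed date is studied by Jarrow [9] and Dybvig [8], and in incomplete markets by Bernard and Sturm [3].

The closest earlier results concern background risk. Barberis *et al.* [1] showed that it makes independent favourable gambles attractive for many preferences. Pomatto *et al.* [18] and Mu *et al.* [17] showed that it can make them attractive in the sense of first-order dominance. Their background risk has to be unbounded below, since otherwise an independent gamble with possible losses lowers the worst outcome. In our problem the only background risk is the payoff of the riskless asset itself, which is bounded below and may be bounded.

In this paper we prove that the riskless asset is nevertheless dominated in a large class of arbitrage-free continuous-time models. Throughout, interest rates and Sharpe ratios are positive, the exit-time $\tau$ is independent of the market, and wealth at exit is not discounted, as in [10].

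- **An explicit strategy.** Let the rate be a constant $r$ and let $\tau$ have a nonincreasing density. Keep the principal in the bank and buy a stock with the interest. If the stock is a geometric Brownian motion whose excess return is at least its variance rate, this strictly dominates the riskless asset. The strategy uses no leverage, no short sales and no further knowledge of the exit law. It extends to exponential Lévy prices (Theorem 2.2), and the condition on the stock is sharp (Proposition 4.3).
- **General exit laws.** With a constant rate $r$ and Sharpe ratios at least $\theta$, two conditions suffice: $\tau$ has a positive Lipschitz density on some interval, and $\mathbb E[e^{\gamma\tau}]<\infty$ for some $\gamma>r-\theta^2/2$ (Theorem 2.4). The threshold $r-\theta^2/2$ cannot be lowered (Theorem 3.2). Local regularity cannot be replaced by absolute continuity (Theorem 3.4).
- **Regime-dependent rates.** If all transition intensities are positive and two regimes have different rates, the riskless asset is dominated for every exit law, including a certain one (Theorem 2.5).

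These results give a complete answer for bounded exit-times with finitely many atoms and a piecewise Lipschitz density (Corollary 4.1). They have no exact counterpart in the finite multi-period model of [10], where absence of arbitrage makes the riskless asset undominated (Proposition 4.2).

The positive results use three known ideas. The first is time reversal for exponential functionals [6]. The second is the numéraire property of the growth-optimal portfolio [13], whose connection with expected hitting times goes back to Breiman [5]. The third, used in Theorem 2.5, is the pairing of that property with a uniform random variable, due to Bell and Cover [2].

Section 1 sets up the model. Section 2 constructs dominating strategies, and Section 3 gives cases in which none exists. Section 4 treats special cases, and Section 5 contains a numerical example.

## 1. Problem formulations

The market state $X$ is a continuous-time Markov chain on $\{1,\dots,L\}$ with $X_0=i_0$. Its transition intensities between distinct states are positive continuous functions of time. In state $i$ the interest rate is $r_i>0$ and the risky asset has Sharpe ratio $\theta_i>0$. Put $\theta=\min_i\theta_i$.

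The risky asset is driven by a Brownian motion $Z$ independent of $X$. The filtration $(\mathcal F_t)$ is generated by $X$, $Z$ and an independent uniform variable, which the investor may use to randomize.

Let $\pi_t$ be the amount held in the risky asset multiplied by its volatility. The wealth satisfies

$$dW_t=r_{X_t}W_t\,dt+\pi_t(\theta_{X_t}\,dt+dZ_t),\qquad W_0=w>0.$$

A *strategy* is a progressively measurable, locally square-integrable process $\pi$ for which $W\ge0$. The *riskless strategy* is $\pi=0$, with wealth

$$B_t=w\exp\Big(\int_0^t r_{X_u}\,du\Big).$$

For any strategy,

$$M_t:=\frac{W_t}{B_t}=1+\int_0^t\frac{\pi_u}{B_u}(\theta_{X_u}\,du+dZ_u).\tag{1.1}$$

Let $H_t=\exp(-\int_0^t\theta_{X_u}dZ_u-\frac12\int_0^t\theta_{X_u}^2du)$, and define $\mathbb Q$ on each $\mathcal F_t$ by $d\mathbb Q=H_t\,d\mathbb P$. Then $M$ is a nonnegative $\mathbb Q$-supermartingale, so there is no arbitrage.

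The exit-time $\tau$ takes values in $(0,\infty)$ and is independent of $\mathcal F_\infty$. We write $F$ both for its law and for its distribution function. A planned horizon $T$ is included by replacing $\tau$ with $T\wedge\tau$.

A random variable $Y$ *dominates* $Y'$ if $\mathbb P(Y\le x)\le\mathbb P(Y'\le x)$ for all $x$. It does so *strictly* if, in addition, the two laws differ. A strategy is *dominated* if its exit wealth is strictly dominated by that of another strategy with the same initial wealth. Otherwise it is *efficient*. Thus a dominated strategy is not optimal for any criterion that is strictly monotone in first-order dominance, however risk averse or loss averse the criterion may be.

We use the following consequence of (1.1).

**Comparison principle.** Let $\pi\ge0$ be a strategy in the market in which every $\theta_i$ is replaced by $\theta$. Then the same process $\pi$ is a strategy in the original market, and there its wealth is at least as large.

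## 2. Time reversal approach

In Sections 2.1–2.3 all the rates $r_i$ equal $r$.

### 2.1. Auxiliary process

Consider a fund with value $V_t=e^{\xi_t}$, where $\xi$ is a Lévy process independent of $\tau$. The *interest sweep* started at time $s\ge0$ follows the riskless strategy until $s$. From then on it keeps the principal $B_s$ in the bank and spends the interest on shares of the fund. Its wealth is

$$W_t=B_s\Big(1+r\int_s^t\frac{V_t}{V_u}\,du\Big),\qquad t\ge s.\tag{2.1}$$

In our market with Sharpe ratio $\theta$, the fund with constant volatility $k>0$ has

$$\xi_t=(r+k\theta-k^2/2)t+kZ_t,\qquad \mathbb E[1/V_t]=e^{-(r+k\theta-k^2)t}.\tag{2.2}$$

The corresponding sweep is $\pi_t=k(W_t-B_s)\ge0$. Lemma 2.1 and Theorem 2.2 use only (2.1), so they also apply to funds with jumps.

For $y\ge0$ define

$$A_t=\int_0^tV_u\,du,\qquad a_y=\frac{e^{ry}-1}{r},\qquad \sigma_y=\inf\{t:A_t\ge a_y\}.$$

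**Lemma 2.1.**

(I) *For every exit law and every $y\ge0$, the sweep satisfies*
$$\mathbb P(W_\tau\le B_{s+y})=\mathbb E[F(s+\sigma_y)].$$

(II) *If $c>0$ and $\mathbb E[1/V_1]\le e^{-c}$, then $\mathbb E[e^{c\sigma_y}]\le1+ca_y$.*

*Proof.* Fix $t\ge s$. The increments of $\xi$, read backwards from $t$, have the same law as $\xi$. Hence $W_t$ has the law of $B_s(1+rA_{t-s})$. Since $A$ is continuous and strictly increasing,
$$\mathbb P(W_t\le B_{s+y})=\mathbb P(A_{t-s}\le a_y)=\mathbb P(t\le s+\sigma_y).$$
For $t<s$ the first and last probabilities equal one. Integrating against $F(dt)$ gives (I).

Under the assumption of (II), $e^{ct}/V_t$ is a positive supermartingale. It is therefore almost surely bounded, so $A_\infty=\infty$. The inverse $\rho(a)$ of $A$ is a finite stopping time for each $a$. The substitution $a=A_t$ gives
$$e^{c\sigma_y}-1=c\int_0^{\sigma_y}e^{ct}\,dt=c\int_0^{a_y}\frac{e^{c\rho(a)}}{V_{\rho(a)}}\,da.$$
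By optional sampling, the last integrand has expectation at most one. □

### 2.2. Dominance of the interest sweep

**Theorem 2.2.** *Assume that $\mathbb E[1/V_1]\le e^{-r}$ and that $V_t$ is not identically $e^{rt}$. Suppose that $\mathbb P(\tau>s)>0$, and that on $(s,\infty)$ the exit law has a density $\varphi$ with $e^{-rt}\varphi(t)$ nonincreasing. Then the exit wealth of the sweep started at $s$ strictly dominates $B_\tau$.*

*Proof.* Let $G(x)=\mathbb P(B_\tau\le x)$. By assumption, $G$ is concave and nonconstant on $[B_s,\infty)$. Below $B_s$, the distribution functions of $W_\tau$ and $B_\tau$ coincide. For $x=B_{s+y}$, Lemma 2.1 with $c=r$ and Jensen's inequality give

$$\mathbb P(W_\tau\le x)=\mathbb E\big[G(B_se^{r\sigma_y})\big]\le G\big(B_s\mathbb E[e^{r\sigma_y}]\big)\le G(x).\tag{2.3}$$

It remains to prove strictness. For all but countably many slopes $m\in(0,G'(B_s+))$, the function $G(x)-mx$ has a unique maximizer on $[B_s,\infty)$, and this maximizer exceeds $B_s$. Write it as $x=B_{s+y}$. Equality in (2.3) at this point forces $\sigma_y=y$, that is, $A_y=a_y$ almost surely.

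Now $A_y=A_{y/2}+V_{y/2}A'$, where $A'$ has the law of $A_{y/2}$ and is independent of $(A_{y/2},V_{y/2})$. If $A_y$ is constant, then so are $A'$, $A_{y/2}$ and $V_{y/2}$, in that order. Thus $\xi$ is deterministic, and $A_y=a_y$ gives $\xi_t=rt$. This case was excluded. □

By (2.2) and the comparison principle, the riskless strategy in the regime-switching market is dominated for every such exit law, using any $k\in(0,\theta]$. With $s=0$, one strategy serves all nonincreasing densities. Taking $s$ to be a mode covers the gamma, Weibull, lognormal and Gompertz laws.

### 2.3. General exit laws

Theorem 2.2 does not allow an atom at a planned horizon. At such an atom, even a very small shortfall against the bank counts in full. We now allow arbitrary behaviour of $F$ outside one interval, subject to a tail condition.

**Condition (R).** On some open interval, $F$ has a positive density $\varphi$ such that $\varphi(t)-Ct$ is nonincreasing for some constant $C\ge0$.

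A density that is positive and Lipschitz on some interval satisfies (R). For a given strategy, write
$$\Delta(x)=\mathbb P(B_\tau\le x)-\mathbb P(W_\tau\le x).$$

**Lemma 2.3.** *Consider sweeps into the fund (2.2) with $0<k\le\theta/2$, and let $w=1$.*

(I) *Under (R), there are $s,h,c_1>0$ such that $[s,s+4h]$ lies in the interval of (R) and the sweep started at $s$ satisfies*
$$\Delta(B_{s+y})\ge c_1y^2,\qquad 0\le y\le4h.$$

(II) *Let $\gamma\ge0$, $\mathbb E[e^{\gamma\tau}]<\infty$ and $p=\big(\gamma+(\theta-k/2)^2/2\big)/r$. For a sweep started at any time $s'$ with any principal $v>0$, there is a constant $C_1$ such that*
$$\mathbb P(W_\tau\le x<B_\tau,\ \tau>s')\le C_1x^{-p},\qquad x\ge1.$$

*Proof.* (I) Put $c=r+k\theta-k^2$, so that $c>r$. By Lemma 2.1(II) and Jensen's inequality,

$$\mathbb E[\sigma_y]\le\frac1c\log(1+ca_y)=y-\frac{c-r}{2}y^2+O(y^3).\tag{2.4}$$

Moreover, $\sigma_y/y\to1$ almost surely as $y\to0$, and $\sigma_y\le a_y\sup_tV_t^{-1}$. The variable $\sup_t(-\xi_t)$ is exponential with rate $2(r+k\theta-k^2/2)/k^2>3$. Hence $\sup_tV_t^{-1}$ is square-integrable, and dominated convergence gives

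$$\mathbb E[(\sigma_y-y)^2]=o(y^2).\tag{2.5}$$

By (R) we can choose $[s,s+2l]$ inside the given interval so that $\varphi$ is bounded and bounded away from zero there. For $0\le y\le l$ and all $t\ge0$,
$$F(s+t)-F(s+y)\le\varphi(s+y)(t-y)+(C+l^{-2})(t-y)^2.$$
For $t\le2l$ this follows from (R), and for $t>2l$ from $F\le1$. Take $t=\sigma_y$ and apply Lemma 2.1(I), (2.4) and (2.5).

(II) Write $x=e^{ry}$. It suffices to treat large $y$. For $t>y$, the wealth $W_t$ has the law of $v(1+rA_{t-s'})$, which is at least $vrA_{y-s'}$. The probability in question is therefore at most
$$\mathbb P(\tau>y)\,\mathbb P(vrA_{y-s'}\le e^{ry}).$$
The first factor is $O(e^{-\gamma y})$. For the second, Jensen's inequality gives $\log A_t\ge\int_{t-1}^t\xi_u\,du$. This integral is Gaussian, with mean $(r+k\theta-k^2/2)(t-\frac12)$ and variance at most $k^2t$. Hence the second factor is $O(e^{-(\theta-k/2)^2y/2})$. □

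The sweep thus gains at low wealth levels but may lose at high ones. We mix it with a second strategy that has the opposite profile.

**Theorem 2.4.** *Let all the rates equal $r$. Suppose that (R) holds and that $\mathbb E[e^{\gamma\tau}]<\infty$ for some $\gamma>r-\theta^2/2$. Then the riskless strategy is dominated. In particular, (R) alone suffices if $\tau$ is bounded or if $\theta^2>2r$.*

*Proof.* We may take $w=1$ and $\gamma\ge0$. All the strategies below have $\pi\ge0$, so by the comparison principle we may assume that $\theta_i=\theta$ for all $i$. Choose $k\le\theta/2$ so small that the exponent $p$ of Lemma 2.3(II) exceeds one. Take $s,h,c_1$ from Lemma 2.3(I), and put $s_j=s+jh$.

*The first strategy* is the sweep started at $s$. Its function $\Delta_1$ satisfies

$$\Delta_1\ge0\ \text{ on }[0,B_{s_4}],\qquad \Delta_1\ge c_1h^2\ \text{ on }[B_{s_1},B_{s_4}],\qquad \Delta_1(x)\ge-C_1x^{-p}\ \text{ for }x\ge1.\tag{2.6}$$

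*The second strategy* depends on a small parameter $b>0$. Below, $C$ denotes constants independent of $b$. Let $\Phi$ be the standard normal distribution function, and define
$$U=1-\Phi\Big(\frac{Z_{s_3}-Z_{s_2}}{\sqrt h}\Big),\qquad \zeta=(b/U)^{1/p}\mathbf 1_{\{U\le b\}},\qquad \varepsilon=\mathbb E^{\mathbb Q}[\zeta].$$
Under $\mathbb P$ the variable $U$ is uniform. Hence $\mathbb E[\zeta]=bp/(p-1)$, and $\mathbb P(\zeta>x)=bx^{-p}$ for $x\ge1$.

On $\{U\le b\}$ we have $H_{s_3}/H_{s_2}\le e^{-\theta\sqrt h\,z_b}$, where $z_b=\Phi^{-1}(1-b)\sim\sqrt{2\log(1/b)}$. Thus $\varepsilon\le Cbe^{-\theta\sqrt h\,z_b}$, and so

$$\varepsilon\log(1/\varepsilon)=o(b)\qquad(b\to0).\tag{2.7}$$

Put $d=1-e^{-rh}$, and choose $\alpha$ so that the event $E=\{U>1-\alpha\}$ has $\mathbb Q(E)=\varepsilon/d$. For small $b$, the events $E$ and $\{U\le b\}$ are disjoint.

The strategy stays in the bank until $s_2$. On $[s_2,s_3]$ it replicates
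$$W_{s_3}=B_{s_3}(1-d\,\mathbf 1_E+\zeta).$$
This claim costs exactly $B_{s_2}$. It is a nondecreasing function of $Z_{s_3}-Z_{s_2}$, so its hedge is nonnegative. After $s_3$ the strategy stays in the bank outside $E$. On $E$ it starts a sweep with principal $W_{s_3}=B_{s_2}$.

From $s_2$ on, the wealth is at least $B_{s_1}$. Hence $\Delta_2(x)=0$ for $x<B_{s_1}$. For $x=B_y\ge B_{s_1}$ we use
$$\Delta_2(x)=\mathbb P(B_\tau\le x<W_\tau)-\mathbb P(W_\tau\le x<B_\tau)$$
and estimate the losses and the gains separately.

*Losses with $s_2<\tau\le s_3$.* These occur only if $x<B_{s_3}$. Let $q_t=\mathbb Q(E\mid\mathcal F_t)$, so that $W_t\ge B_t(1-d\,q_t)$. The variable $q_t$ is a nonincreasing function of $Z_t-Z_{s_2}$, and $Z$ has negative drift under $\mathbb Q$. Therefore $\mathbb E[q_t]\le\mathbb E^{\mathbb Q}[q_t]=\varepsilon/d$. For $t>y$, Markov's inequality gives
$$\mathbb P(W_t\le B_y)\le\mathbb P\big(d\,q_t\ge1-e^{-r(t-y)}\big)\le\min\Big\{1,\frac{C\varepsilon}{t-y}\Big\}.$$
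Since $\varphi$ is bounded on $[s_2,s_3]$, these losses have probability at most $C\varepsilon\log(1/\varepsilon)$.

*Losses with $\tau>s_3$.* These occur only on $E$. We have $\mathbb P(E)\le\varepsilon/d$, and $E$ is independent of $\tau$ and of the later increments of $Z$. By Lemma 2.3(II), these losses have probability at most $C\varepsilon x^{-p}$.

*Gains.* If $x\ge B_{s_4}$, $s_3<\tau<s_4$ and $\zeta>x$, then $B_\tau\le x<W_\tau$.

With $c_2=\mathbb P(s_3<\tau<s_4)>0$, we conclude that

$$\Delta_2(x)\ge\Big(c_2b\,\mathbf 1_{\{x\ge B_{s_4}\}}-C\varepsilon\log(1/\varepsilon)\Big)x^{-p},\qquad x\ge B_{s_1}.\tag{2.8}$$

*The mixture.* Use the first strategy with probability $\beta=(b\,\varepsilon\log(1/\varepsilon))^{1/2}$, and the second otherwise. By (2.7), $\varepsilon\log(1/\varepsilon)=o(\beta)$ and $\beta=o(b)$. For small $b$, (2.6) and (2.8) then show that $\beta\Delta_1+(1-\beta)\Delta_2$ is nonnegative everywhere and positive on $[B_{s_1},\infty)$. □

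### 2.4. Regime-dependent interest rates

**Theorem 2.5.** *If the rates $r_i$ are not all equal, then the riskless strategy is dominated for every exit law.*

*Proof.* As before, we may assume that $\theta_i=\theta$ for all $i$. Choose $s>0$ with $\mathbb P(\tau>s)>0$, and a state $j$ with $r_j\ne r_{i_0}$.

Consider the event that $X$ jumps exactly once in $[0,s]$, from $i_0$ to $j$. On this event the jump time has a positive continuous density. Hence $B_s$ has a positive continuous density on some interval $[a,a+l]$. By independent thinning we obtain an event $E\in\mathcal F_s$ of positive probability such that, given $E$, we have $X_s=j$ and $B_s=a+lU$ with $U$ uniform on $[0,1]$.

Stay in the bank until $s$, and remain there outside $E$. On $E$, leave $a$ in the bank and invest $lU$ in the fund with volatility $\theta$. On $E\cap\{\tau>s\}$ we get
$$B_\tau=\Gamma\,(a+lU),\qquad W_\tau=\Gamma\,(a+lUN),$$
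where
$$\Gamma=B_\tau/B_s,\qquad N=\exp\big(\theta(Z_\tau-Z_s)+\theta^2(\tau-s)/2\big).$$

Condition on this event and on $(\Gamma,\tau)$. By the Markov property, $U$ is still uniform. It is independent of $N$, and $\mathbb E[1/N]=1$. For $u>0$, therefore,
$$\mathbb P(UN\le u)=\mathbb E[\min\{1,u/N\}]\le\min\{1,u\}=\mathbb P(U\le u),$$
with strict inequality at $u=1$. So $W_\tau$ strictly dominates $B_\tau$ conditionally.

Averaging preserves dominance. It also preserves strictness, because the expectation of a bounded strictly increasing function is strictly larger under each conditioning. □

## 3. Efficiency of the riskless strategy

### 3.1. Finitely many payoffs

**Lemma 3.1.** *Suppose that the sample space is partitioned into finitely many events, on each of which $B_\tau$ is constant. Suppose also that on each of them, for every strategy, $W_\tau\ge B_\tau$ almost surely implies $W_\tau=B_\tau$ almost surely. Then the riskless strategy is efficient.*

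*Proof.* Let $W_\tau$ dominate $B_\tau$, whose values are $x_1<\dots<x_m$. Assume that $W_\tau=B_\tau$ on $\{B_\tau<x_j\}$, which is trivially true for $j=1$. Since $\mathbb P(W_\tau<x_j)\le\mathbb P(B_\tau<x_j)$, we have $W_\tau\ge x_j$ on the complement. By hypothesis, $W_\tau=B_\tau$ on $\{B_\tau=x_j\}$. The claim follows by induction. □

In the rest of this section there is one regime, with parameters $r$ and $\theta$, and $w=1$.

### 3.2. The critical tail exponent

**Theorem 3.2.** *If $0\le\gamma<r-\theta^2/2$, then there is an exit law satisfying (R) and $\mathbb E[e^{\gamma\tau}]<\infty$ under which the riskless strategy is efficient.*

*Proof.* Let $t_n=n!$. Spread mass $1/2$ uniformly on $[0,1]$. For $n\ge2$ put mass $p_n=c\,2^{-n}e^{-\gamma t_n}$ at $t_n$, where $c$ is a normalizing constant.

Suppose that $W_\tau$ dominates $B_\tau$ and that $M$ is not identically one. Comparing the probabilities of falling strictly below $B_{t_n}$ gives

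$$p_n\,\mathbb P(M_{t_n}<1)\le\sup_{t\le t_{n-1}}\mathbb P(W_t\ge B_{t_n}).\tag{3.1}$$

The process $(1-M)^+$ is a $\mathbb Q$-submartingale. It is not identically zero, since $\mathbb E^{\mathbb Q}[M_t]\le1$. Hence $\mathbb Q(M_t<1)\ge\delta$ for some $\delta>0$ and all large $t$.

Write $1/H_t=\exp(\theta\tilde Z_t-\theta^2t/2)$, where $\tilde Z$ is a $\mathbb Q$-Brownian motion, and choose $C$ with $\Phi(-C)\le\delta/2$. Restricting to $\{\tilde Z_t\ge-C\sqrt t\}$ gives
$$\mathbb P(M_t<1)\ge\frac\delta2\exp\big(-\theta^2t/2-C\theta\sqrt t\big).$$
So the left side of (3.1) is at least $\exp(-(\gamma+\theta^2/2+o(1))t_n)$.

For $E\in\mathcal F_t$ and $\varepsilon\in(0,1)$, Hölder's inequality gives $\mathbb P(E)\le\mathbb Q(E)^{1-\varepsilon}e^{\theta^2t/(2\varepsilon)}$. Also, $\mathbb Q(W_t\ge B_{t_n})\le e^{-r(t_n-t)}$. Since $t_{n-1}=o(t_n)$, the right side of (3.1) is at most $\exp(-((1-\varepsilon)r-o(1))t_n)$. For small $\varepsilon$ this is a contradiction. □

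### 3.3. An irregular density

Fix $T>0$ and put $K=e^{rT}$. For a given strategy define
$$D_t=\min\{M_t,K\}-1,\qquad \mu(t)=\mathbb E[D_t],\qquad \ell(t)=\mathbb E[D_t^-].$$
Under $\mathbb Q$, the process $D$ is a supermartingale and $D^-$ is a submartingale. Moreover, $|D|\le K$ and $D^-\le1$.

The next lemma shows that narrow peaks in the exit law limit the growth of the expected shortfall $\ell$. The peaks are spaced like the terms of the harmonic series.

**Lemma 3.3.** *Let $C\ge1$, $0<\delta\le1$ and $\kappa>0$. There are points $0=y_0<\dots<y_N$, with increasing spacings $h_j=y_j-y_{j-1}\le\kappa$, and a number $0<\eta<h_1$, with $T-\kappa\le y_N\le T-\eta$, for which the following holds. If an exit law on $[0,T]$ satisfies*

$$F([y_{j-1},y_j))\le Ch_j,\qquad F([y_j,y_j+\eta])\ge\delta h_j,\qquad j=1,\dots,N,\tag{3.2}$$

*and $W_\tau$ dominates $B_\tau$, then $\ell(t)\le\kappa$ for some $t\in[T-\kappa,T]$.*

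*Proof.* Put $\varepsilon=\delta/(12KC)$ and
$$e(h)=\sup_{t\le h}\mathbb E\big[(|H_t-1|-\varepsilon)^+\big].$$
By the Cauchy–Schwarz inequality and the Gaussian tail bound, there is $c>0$ such that $e(h)\le\exp(-c/h)$ for all small $h$.

*Step 1: a gain over a short period requires a shortfall.* Let $s\le t\le u\le s+h$. Since $\mathbb E[(H_t/H_s)D_t]\le\mu(s)$ and $\mathbb E|D_t|=\mu(t)+2\ell(t)$, we have
$$\mu(t)\le\mu(s)+\varepsilon\big(\mu(t)+2\ell(t)\big)+Ke(h).$$
Similarly,
$$\ell(t)\le\mathbb E[(H_u/H_t)D_u^-]\le(1+\varepsilon)\ell(u)+e(h).$$
As $\varepsilon\le1/2$, these inequalities give

$$\mu^+(t)\le2\mu^+(s)+6\varepsilon\ell(u)+4Ke(h).\tag{3.3}$$

*Step 2: a shortfall requires earlier gains.* Let $0<y\le T-\eta$. Dominance implies
$$\mathbb E\big[\min\{W_\tau,B_y\}-\min\{B_\tau,B_y\}\big]\ge0.$$
If $\tau=t<y$, the difference inside the expectation is at most $B_tD_t$. If $\tau=t\ge y$, it equals $-(B_y-W_t)^+$. This is nonpositive, and for $t\le y+\eta$ it is at most $-D_t^-+rK\eta$. Hence

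$$\int_{[y,y+\eta]}\big(\ell(t)-rK\eta\big)\,F(dt)\le K\int_{[0,y)}\mu^+(t)\,F(dt).\tag{3.4}$$

*Step 3: a recursion.* Take any grid with increasing spacings and with $\eta<h_1$, $y_N+\eta\le T$, and assume (3.2). Put $t_0=0$. For $j\ge1$, let $t_j$ minimize the continuous function $\ell$ on $[y_j,y_j+\eta]$. Define
$$m_j=\sup_{t\le t_j}\mu^+(t),\qquad u_j=\frac1{h_j}\int_{[0,y_j)}\mu^+\,dF,\qquad m_0=u_0=0.$$
Since $t_j-t_{j-1}\le2h_j$, the inequalities (3.2)–(3.4) give

$$u_j\le u_{j-1}+Cm_j,\qquad \ell(t_j)\le\frac K\delta u_j+rK\eta,\qquad m_j\le2m_{j-1}+6\varepsilon\ell(t_j)+4Ke(2h_j).\tag{3.5}$$

By the choice of $\varepsilon$, we have $6\varepsilon\ell(t_j)\le(u_{j-1}+m_j)/2+r\eta$. Therefore
$$m_j\le4m_{j-1}+u_{j-1}+2r\eta+8Ke(2h_j).$$
It follows that
$$m_j+u_j\le\Lambda\big(m_{j-1}+u_{j-1}+e(2h_j)+\eta\big),$$
where $\Lambda\ge1$ depends only on $C$, $K$ and $r$.

*Step 4: choice of the grid.* Let $a=2\log(2\Lambda)/c$, and let $n_0$ be a large integer. Let $N$ be the largest integer with
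$$\sum_{i=0}^{N-1}\frac1{a(n_0+i)}<T.$$
It exists because the harmonic series diverges. Put $h_j=1/(a(n_0+N-j))$. For large $n_0$ we have $h_j\le\kappa$, $T-y_N\le\kappa$ and $e(2h_j)\le(2\Lambda)^{-(n_0+N-j)}$. Iterating the recursion gives
$$u_N\le\sum_{j=1}^N\Lambda^{N-j+1}\big(e(2h_j)+\eta\big)\le2\Lambda(2\Lambda)^{-n_0}+N\Lambda^N\eta.$$
Choose $n_0$ large, and then $\eta$ small. By (3.5), $\ell(t_N)\le\kappa$. None of these choices depends on $F$ or on the strategy. □

**Theorem 3.4.** *There is an absolutely continuous law $G$ on $[0,T]$ with the following property. For every law $F_0$ on $[0,T]$ with a bounded density and every $\delta\in(0,1]$, the riskless strategy is efficient under $F=(1-\delta)F_0+\delta G$.*

*Proof.* We construct laws $G_m$ with bounded densities $g_m$ by induction. At stage $m$, apply Lemma 3.3 with
$$C_m=m+\frac4T+\sum_{i<m}\|g_i\|_\infty,\qquad \delta_m=\min\Big\{1,\frac{2^{-m}}{mT}\Big\}.$$
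Take $\kappa_m$ smaller than $1/m$, than $T/2$, and than half of every spacing used at earlier stages. On the resulting grid, let $G_m$ spread mass $h_j/y_N$ uniformly over $[y_j,y_j+\eta]$, for $j=1,\dots,N$. Put $G=\sum_{m\ge1}2^{-m}G_m$.

Let $J$ be a block $[y_{j-1},y_j)$ of stage $m$. Then $G_m(J)\le2|J|/T$, because the spacings increase. For $i>m$,
$$G_i(J)\le\frac2T(|J|+2\kappa_i)\le\frac4T|J|.$$
Consequently $F$ satisfies (3.2) at stage $m$, with constants $C_m$ and $\delta_m$, once $m$ exceeds both $1/\delta$ and the bound on the density of $F_0$.

Suppose that $W_\tau$ dominates $B_\tau$. Lemma 3.3 provides times $t^m\to T$ with $\ell(t^m)\to0$. For fixed $t<T$ and large $m$,
$$\mathbb E^{\mathbb Q}[D_t^-]\le\mathbb E^{\mathbb Q}[D_{t^m}^-]\le\|H_T\|_2\,\ell(t^m)^{1/2}\longrightarrow0.$$
Thus $M_t\ge1$. Since $\mathbb E^{\mathbb Q}[M_t]\le1$, we get $M_t=1$. By continuity, $W=B$ on $[0,T]$. □

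Condition (R) must therefore be imposed on the exit law itself: a smooth component of the law is not enough. We do not give a necessary and sufficient condition covering all irregular laws, and we do not decide the endpoint $\gamma=r-\theta^2/2$.

## 4. Special cases

### 4.1. A planned horizon

The continuous-time counterpart of the exit-time in [10] is $T\wedge\tau$, which typically has a density on $(0,T)$ and an atom at $T$.

**Corollary 4.1.** *In the market of Section 1, let the exit law consist of finitely many atoms in $(0,T]$ and a piecewise Lipschitz density on $[0,T]$. Either part may vanish. The following are equivalent:*

(I) *the riskless strategy is efficient;*

(II) *all the rates $r_i$ are equal and the exit law is purely atomic;*

(III) *$B_\tau$ takes finitely many values.*

*Proof.* If the rates differ, Theorem 2.5 rules out (I). Its proof also shows that the law of $B_\tau$ has an absolutely continuous component, which rules out (III).

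If the rates are equal and the density is not almost everywhere zero, then (R) holds. Theorem 2.4 rules out (I), and (III) clearly fails.

Finally, (II) implies (III). It also implies (I), by Lemma 3.1 applied to the events $\{\tau=t\}$: if $M_t\ge1$ almost surely, then $M_t=1$. □

### 4.2. The multi-period model

Consider the model of [10], with finitely many periods and regimes and with a riskless asset whose gross returns are positive. Assume that the return vectors of different periods, the Markov chain and the exit-time are independent. Write $\tau$ for the actual exit-time and $p_n=\mathbb P(\tau=n)$.

**Proposition 4.2.**

(I) *If no one-period market admits an arbitrage, then the riskless strategy is efficient.*

(II) *Suppose that there is one regime, that the riskless gross return is a constant $\rho>1$, and that $p_1\ge p_2\ge\cdots$. Let a fund have independent, identically distributed gross returns $R_n>0$ with $\mathbb E[\rho/R_n]\le1$. If each interest payment on the principal $w$ is invested in the fund, then*
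$$\mathbb P(W_\tau\le w\rho^n)\le\mathbb P(B_\tau\le w\rho^n),\qquad n=0,1,2,\dots$$
*In particular, $\rho W_\tau$ dominates $B_\tau$.*

*Proof.* (I) Partition the sample space by the exit date and the regimes visited before it. On each cell $B_\tau$ is constant. Conditionally on the cell, the returns are independent and admit no one-period arbitrage, so there is no multi-period arbitrage. Lemma 3.1 applies.

(II) Extend $(R_n)$ to an infinite sequence. Put $V_n=R_1\cdots R_n$, with $V_0=1$, and
$$A_t=\int_0^tV_{\lfloor u\rfloor}\,du,\qquad b(t)=\int_0^t\rho^{\lfloor u\rfloor}\,du.$$
Reversing the order of the returns shows that $W_n$ has the law of $w(1+(\rho-1)A_n)$. Also $B_n=w(1+(\rho-1)b(n))$.

Let $\sigma(a)$ be the inverse of $A$. Then $\lfloor\sigma(a)\rfloor$ is a stopping time, and $\rho^n/V_n$ is a positive supermartingale. The substitution in Lemma 2.1(II) gives $\mathbb E[b(\sigma(a))]\le a$. Since $b$ is convex and increasing, $\mathbb E[\sigma(b(n))]\le n$.

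The linear interpolation $\bar F$ of $F$ between the nonnegative integers is concave and satisfies $\bar F\ge F$. Hence
$$\mathbb P(W_\tau\le w\rho^n)=\mathbb E\big[F(\sigma(b(n)))\big]\le\bar F(n)=F(n).$$
For $w\rho^n\le x<w\rho^{n+1}$, this yields $\mathbb P(\rho W_\tau\le x)\le F(n)=\mathbb P(B_\tau\le x)$. For $x<w$ both probabilities vanish. □

Under the assumptions of (II), therefore, the sweep falls short of dominance by at most one period's interest.

### 4.3. No regime-switching

With one regime, the volatility $k=\theta$ corresponds to the growth-optimal fund. It is the largest volatility for which Theorem 2.2 holds, and at an exponential exit-time the resulting sweep cannot be improved.

**Proposition 4.3.** *Let $L=1$, let $\tau$ be exponential with rate $\lambda$, and consider the sweep into the fund (2.2) started at time $0$.*

(I) *Its exit wealth dominates $B_\tau$ if and only if $k\le\theta$.*

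(II) *For $k=\theta$ it is efficient.*

*Proof.* (I) Sufficiency is Theorem 2.2. Let $k>\theta$, so that $c=r+k\theta-k^2<r$.

Write $a=a_y$, and let $\sigma'$ be the minimum of $\sigma_y$ and the exit time of $V$ from $(1/2,2)$. Then $\sigma'\le2a$. As $y\to0$, we have $\mathbb P(\sigma'<\sigma_y)=o(y^2)$ and $\sigma'/y\to1$ almost surely.

The drift of $(a-A_t)(V_t^{-1}-1)$ is $-(1-V_t)-c(a-A_t)/V_t$. This process vanishes at $0$ and at $\sigma_y$. Itô's formula and bounded convergence give
$$\mathbb E[\sigma'-A_{\sigma'}]=-c\,\mathbb E\int_0^{\sigma'}\frac{a-A_t}{V_t^2}\,dA_t+o(y^2)=-\frac c2a^2+o(y^2).$$
Thus $\mathbb E[\sigma']=y+(r-c)y^2/2+o(y^2)$, while $\mathbb E[(\sigma'-y)^2]=o(y^2)$. By Taylor's formula,
$$\mathbb E[F(\sigma_y)]-F(y)\ge\mathbb E[F(\sigma')]-F(y)=\frac{\lambda(r-c)}2y^2+o(y^2).$$
This is positive for small $y$, so dominance fails by Lemma 2.1(I).

(II) Let $S=W-w$ be the surplus of the sweep, and let $\tilde S$ be the surplus of a strategy $\tilde\pi$ whose exit wealth dominates $W_\tau$. Since $\tilde S_\tau\ge0$ and $\tau$ has full support, $\tilde S\ge0$ at all times.

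Fix $0<\varepsilon<w$, and put $v=\tilde\pi/(\tilde S+\varepsilon)$. Then
$$d\log(\tilde S+\varepsilon)=\Big[\frac{r(w+\tilde S)}{\tilde S+\varepsilon}+\frac{\theta^2}2-\frac{(\theta-v)^2}2\Big]dt+v\,dZ.$$
The stochastic integral is bounded below on bounded time intervals, so it is a supermartingale. Define the increasing function
$$U_\varepsilon(x)=\log(x+\varepsilon)-\frac{r(w+x)}{\lambda(x+\varepsilon)}.$$
Integrating against the exponential law gives
$$\mathbb E[U_\varepsilon(\tilde S_\tau)]\le\log\varepsilon+\frac{\theta^2}{2\lambda}-\frac12\,\mathbb E\int_0^\tau(\theta-v)^2\,dt.$$
For the sweep itself $v$ is bounded, so equality holds. Dominance therefore implies
$$\mathbb E\int_0^\tau\Big(\theta-\frac{\tilde\pi}{\tilde S+\varepsilon}\Big)^2dt\le\theta^2\,\mathbb E\int_0^\tau\Big(\frac\varepsilon{S+\varepsilon}\Big)^2dt.$$
The right side tends to zero with $\varepsilon$, because $S_t>0$ for $t>0$. By Fatou's lemma, $\tilde\pi=\theta\tilde S$ almost everywhere. Hence $\tilde S$ and $S$ solve the same linear equation, and they coincide. □

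## 5. Numerical example

Let $w=1$ and $r=0.02$. Take a stock with expected rate of return $0.06$ and volatility $0.2$, so that $k=\theta=0.2$. Let $\tau$ be exponential with rate $0.06$. The sweep keeps one unit in the bank and buys the stock with the interest. It sells nothing before the exit-time.

The riskless strategy has
$$\mathbb P(B_\tau>1+x)=(1+x)^{-3}.$$

For the sweep we use a formula of Yor [21]. Let $\tau'$ be an independent exponential time with rate $\lambda'$, and put $m=\sqrt{2\lambda'+\nu^2}$. Then $\int_0^{\tau'}e^{2(Z_u+\nu u)}du$ has the law of $Y/(2Y')$, where $Y$ is Beta$(1,(m+\nu)/2)$ and $Y'$ is an independent Gamma$((m-\nu)/2)$ variable.

The time change $u=0.01t$ gives $\nu=2$ and $\lambda'=6$. So $W_\tau-1$ has the law of a Beta$(1,3)$ variable divided by an independent standard exponential variable. Hence
$$\mathbb P(W_\tau>1+x)=1-3x+6x^2-6x^3\big(1-e^{-1/x}\big).$$

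**Table 1.** Probability that the exit wealth exceeds a given level.

| Level | 1.1 | 1.25 | 1.5 | 2 | 3 | 5 |
|---|---|---|---|---|---|---|
| Riskless strategy | 0.7513 | 0.5120 | 0.2963 | 0.1250 | 0.0370 | 0.0080 |
| Interest sweep | 0.7540 | 0.5330 | 0.3515 | 0.2073 | 0.1135 | 0.0595 |

The two tails agree to second order at $x=0$, as expected at the critical volatility $k=\theta$. At each fixed date the sweep trails the bank with positive probability, so it is not an arbitrage. At the uncertain exit-time it is nevertheless at least as likely as the bank to exceed every wealth level.
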